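# Sharing among Tied Bandits: Almost Sure Allocation Laws and Their Exact Price in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a sequential allocation policy divides its samples, along a single sample path, among populations tied for the largest mean. For $K$ populations of variance at most $\sigma^2$ and any $u\in[1/K,1)$, the least worst-case regret compatible with an almost sure cap $u$ on the long-run shares is $\sigma\sqrt{2(1/u-1)\,n\ln\ln n}$, in the limit superior sense and with this exact constant. In particular, a strong law for the shares costs exactly $\sigma\sqrt{2(K-1)\,n\ln\ln n}$. Under every anytime policy with the minimax rate, the share of each tied Gaussian population has limit superior $1$ and limit inferior $0$.

We also settle the phase change conjectured by Cowan and Katehakis for the index $\bar X_k+g(n)/k$. There are three phases, separated by two explicit series tests. The predicted equal sharing above $\sqrt{n\ln\ln n}$ does occur. The predicted fixation on one population occurs if and only if $\int^\infty g(t)t^{-3/2}dt<\infty$. In between, the shares never converge.

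**Keywords:** Multi-armed Bandits, Tied Populations, Stability, Inflated Sample Means, Law of the Iterated Logarithm, Integral Tests

## 1 Introduction and Summary

A controller takes one sample per period from one of $K\ge2$ populations. Population $i$ yields i.i.d. rewards $X^i_1,X^i_2,\dots$ with unknown mean $\mu_i$ and finite variance $\sigma_i^2$, independently of the other populations. A policy chooses from the history $\mathcal H_n$ of choices and rewards, possibly at random. It is not told a horizon.

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $\mathcal O=\{i:\Delta_i=0\}$ be the set of optimal populations, and let $m=|\mathcal O|$. If $T_i(n)$ counts the samples from $i$ up to time $n$, the pseudo-regret is
$$\tilde R(n)=\sum_i\Delta_iT_i(n).$$

When $m\ge2$, regret does not record how the samples are divided within $\mathcal O$. That division still matters. It determines how much is learned about each of two equally good treatments, or how much business goes to each of two equally good suppliers. We call $T_i(n)/n$ the *share* of $i$, and
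$$U_i=\limsup_n T_i(n)/n$$
its *peak share*.

Cowan and Katehakis [1] argued that a controller cares about the one sample path she is on. For their inflated sample mean policy, simulations suggested that tied populations are sampled equally when the exploration function is of larger order than $\sqrt{n\ln\ln n}$, and that one of them takes over when it is of smaller order. They left this unproved.

Our main result, Theorem 1, shows that $\sqrt{n\ln\ln n}$ is a threshold for all policies, and gives the exact trade-off at that scale. A worst-case regret of $c\,\sigma\sqrt{2n\ln\ln n}$, with $0<c\le\sqrt{K-1}$, suffices to hold the peak shares of $K$ tied populations to
$$\frac1{1+c^2},$$
and no smaller cap is possible. The lower bound is Theorem 2. Theorem 3 gives a policy that attains it, using only bounds on the means and variances.

We then return to the policy of [1]. Theorem 4 finds its regret constant under ties, which was also left open there. Theorem 5 gives its full phase diagram. It confirms the upper half of the conjecture and corrects the lower half.

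## 2 Related Literature

Robbins [2] used sparse forced sampling to obtain $\tilde R(n)=o(n)$ almost surely. Lai and Robbins [3] showed that uniformly good policies have at least logarithmic expected regret. Cowan and Katehakis [1] showed that almost sure regret can nevertheless grow arbitrarily slowly. For their index policy and a unique optimal population,
$$\tilde R(n)/g(n)\to K-1\quad\text{a.s.}$$
Fan and Glynn [4] later proved strong laws and central limit theorems for the regret of UCB and Thompson sampling.

The minimax expected regret is of order $\sqrt n$ [5]. This rate can be attained without knowing the horizon [6], and under a second moment bound alone [7].

Allocation under ties has mostly been studied in distribution, because concentration of the counts supports classical inference [8]. Kalvit and Zeevi [9] proved that UCB1 shares equally in probability. Han, Khamaru and Zhang [10] proved stability of UCB under a sufficient condition of iterated logarithm type. Stability fails for Thompson sampling [9, 11] and for the MOSS family [12].

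The closest results for general policies are those of Chen and Lu [13], sharpened by Wang, Ye and Zhong [14]. For policies that learn, they show
$$(\text{worst-case regret})\times(\text{worst-case standard deviation of the counts})\ \ge\ Cn^{3/2},$$
and that this order is attainable. In particular, the minimax rate is incompatible with concentration of the shares. These bounds concern one horizon at a time. They do not exclude convergence to a random limit or an almost sure cap, and they do not give the factor $\sqrt{\ln\ln n}$ or its constant.

Several ideas below are classical. Our lower bound follows the principle of Farrell [15], brought to bandits in [16]: a rule that reacts quickly at every scale raises infinitely many false alarms. Our policy combines forced sampling [2], a boundary of the kind used in tests of power one [17], and a running budget similar in spirit to that of conservative bandits [18]. The fixation criterion is the integral test that Hirsch [19] found for the running maximum of a random walk.

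## 3 Main Theorems

Fix $\sigma>0$. Let $\mathcal F_\sigma$ be the set of instances whose means lie in $(0,1)$ and whose variances are at most $\sigma^2$. Let $\mathcal G_\sigma\subset\mathcal F_\sigma$ consist of the Gaussian instances with all variances equal to $\sigma^2$. Fix any class $\mathcal F$ with $\mathcal G_\sigma\subset\mathcal F\subset\mathcal F_\sigma$, and put
$$\rho_\pi(n)=\sup_{\mathcal F}\mathbb E\tilde R(n),\qquad c(\pi)=\limsup_n\frac{\rho_\pi(n)}{\sigma\sqrt{2n\ln\ln n}}.$$

**Definition 1.** For $u\in[1/K,1)$, a policy is *$u$-capped* if on every instance in $\mathcal F$, almost surely,
$$\tilde R(n)=o(n)\qquad\text{and}\qquad U_i\le\max(u,1/m)\ \text{ for all } i.$$

**Remark 1.** The term $1/m$ is unavoidable, since the $m$ optimal populations receive almost all samples. A policy is $1/K$-capped exactly when, on every instance, each optimal share converges to $1/m$ almost surely.

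**Theorem 1.** *For every $u\in[1/K,1)$,*
$$\min\{c(\pi):\pi\text{ is }u\text{-capped}\}=\sqrt{1/u-1}.$$

The lower bound is Theorem 2, applied to $K$ identical Gaussian populations. The minimum is attained by the policy of Theorem 3.

### 3.1 A Bound for All Policies

**Theorem 2.** *For every policy $\pi$, every instance in $\mathcal G_\sigma$, every $i\in\mathcal O$ and every $u\in(0,1)$,*
$$c(\pi)\ \ge\ \sqrt{1/u-1}\;\,\mathbb P(U_i\le u).$$

The proof is in Appendix A.

**Corollary 1.** *Consider any policy $\pi$ on an instance in $\mathcal G_\sigma$ with $m\ge2$.*

*(a) If $\rho_\pi(n)=o(\sqrt{n\ln\ln n})$, then almost surely every optimal share has limit superior $1$ and limit inferior $0$.*

*(b) If the shares converge almost surely to constants, then $c(\pi)\ge\sqrt{m-1}$. If they converge almost surely to possibly random limits, then $c(\pi)\ge\sqrt m/8$.*

*(c) If some optimal share tends to $0$ with positive probability, then $c(\pi)=\infty$.*

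**Proof.** For (a), let $u\uparrow1$ to get $U_i=1$ for every $i\in\mathcal O$. When one share is near $1$, the others are near $0$.

For constant limits in (b), some optimal limit is at most $1/m$, and we take $u=1/m$. For random limits, some $i\in\mathcal O$ has $\mathbb EU_i\le1/m$. Then $\mathbb P(U_i\le 3/(2m))\ge1/3$, so $c(\pi)\ge\frac13\sqrt{2m/3-1}\ge\sqrt m/8$.

For (c), let $u\downarrow0$. ∎

Part (a) covers every policy with the minimax rate, such as anytime MOSS [6]. By (b) and Theorem 1, the least value of $c(\pi)$ among policies whose shares converge almost surely to constants on every instance is $\sqrt{K-1}$.

### 3.2 A Class of Companion Policies

Let $\pi^0$ be a policy whose expected regret is at most $C\sqrt n$ throughout $\mathcal F_\sigma$. Lemma 2 supplies one. Put
$$\theta=1/u-1,\qquad L(t)=\ln\ln\max(t,16),\qquad\psi(t)=\sigma\sqrt{2\theta tL(t)}+\sqrt t\,L(t)^{1/4}.$$

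> **Companion policy $\pi_u$.** Play in rounds $s=1,2,\dots$. Let $t_s$ be the number of samples taken in the first $s$ rounds. Start with $t_0=Y_0=\Theta_0=0$. In round $s$:
>
> 1. If $s=k^2$ for an integer $k$, take one *forced* sample from each population. Reset $A$ to the set of populations whose average forced reward is within $k^{-1/4}$ of the largest.
> 2. Put $\theta_s=\min(\theta,|A|-1)$ if $Y_{s-1}\le\psi(t_{s-1})$, and $\theta_s=0$ otherwise. Put $\Theta_s=\Theta_{s-1}+\theta_s$ and $q_s=\lfloor\Theta_s\rfloor-\lfloor\Theta_{s-1}\rfloor$.
> 3. Sample the *leader* $I_s$ chosen by $\pi^0$, which sees only leader samples. Then sample $q_s$ distinct *companions* from $A\setminus\{I_s\}$, say those with the smallest labels.
> 4. Put $Y_s=Y_{s-1}+\theta_s\cdot(\text{leader's reward})-(\text{sum of companions' rewards})$.

Step 3 is feasible because $q_s\le\lceil\theta_s\rceil\le|A|-1$.

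The companions dilute the share of whichever population leads. The account $Y_s$ estimates what they have cost, and they are suspended while it exceeds the budget $\psi$. Under a tie the account is essentially noise, and $\psi$ lies just above its iterated logarithm envelope.

**Theorem 3.** *The policy $\pi_u$ is $u$-capped, and $c(\pi_u)\le\sqrt{1/u-1}$.*

This follows from two propositions, proved in Appendix B.

**Proposition 1.** *On every instance in $\mathcal F_\sigma$, the policy $\pi_u$ has $\mathbb E\tilde R(n)\le\psi(n)+C\sqrt n$ for all $n$, where $C$ depends only on $K$ and $\sigma$.*

**Proposition 2.** *On every instance in $\mathcal F_\sigma$, the policy $\pi_u$ has $U_i\le\max(u,1/m)$ for all $i$, almost surely.*

**Proof of Theorem 3.** Proposition 1 gives the bound on $c(\pi_u)$. It also gives $\sum_r2^{-r}\mathbb E\tilde R(2^r)<\infty$. Since $\tilde R$ is nondecreasing, $\tilde R(n)=o(n)$ almost surely. Proposition 2 gives the cap. ∎

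**Remark 2.** Theorem 2 is also sharp in the probability. Toss a coin at the start, and follow $\pi_u$ with probability $p$ and $\pi^0$ otherwise. This policy has $c\le p\sqrt{1/u-1}$, and $\mathbb P(U_i\le u)\ge p$ whenever $u\ge1/m$.

### 3.3 The Class of $g$-Index Policies

Let $g:[0,\infty)\to(0,\infty)$ be increasing, concave and unbounded, with $g(t)=o(t)$. Only large arguments matter below, so examples are specified for large $t$.

> **$g$-ISM policy [1].** Sample each population once. For $t\ge K$, take sample $t+1$ from a population that maximizes
> $$z_i(t)=\bar X^i_{T_i(t)}+g(t)/T_i(t),$$
> where $\bar X^i_k$ is the mean of the first $k$ rewards of $i$. Ties between indices are broken by any non-anticipating rule.

In this subsection the instance is arbitrary, and need not lie in $\mathcal F_\sigma$. The upper bound in the next theorem is from [1]. The matching lower bound for $m\ge2$ was posed there as an open question.

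**Theorem 4.** *Under the $g$-ISM policy, almost surely, $T_i(n)\to\infty$ for all $i$, and $T_i(n)/g(n)\to1/\Delta_i$ for $i\notin\mathcal O$. Hence $\tilde R(n)/g(n)\to K-m$.*

For the rest of the subsection, assume $m\ge2$ and $0<\sigma_i<\infty$ for $i\in\mathcal O$. Put $x_r=g(2^r)/2^{r/2}$, and consider the mutually exclusive conditions
$$\textbf{(F)}\quad\sum_rx_r<\infty,\qquad\qquad\textbf{(E)}\quad\sum_re^{-\epsilon x_r^2}<\infty\ \text{ for every }\epsilon>0.$$
Condition (F) is equivalent to $\int_1^\infty g(t)t^{-3/2}dt<\infty$. We say that *fixation* occurs if some share tends to $1$.

**Theorem 5.** *Under the $g$-ISM policy, the following hold almost surely.*

*(a) Under (F), fixation occurs on an optimal population.*

*(b) Under (E), every optimal share tends to $1/m$.*

*(c) If neither condition holds, the vector of shares has no limit.*

The theorem rests on two zero-one laws.

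**Proposition 3.** *Fixation has probability one if (F) holds, and probability zero otherwise.*

**Proposition 4.** *If (E) holds, every optimal share tends to $1/m$ almost surely. Otherwise, with probability one, no two optimal shares both converge to positive limits.*

**Proof of Theorem 5.** Suboptimal shares tend to $0$ by Theorem 4. The propositions therefore give (a) and (b). If the vector of shares converges, then either one limit equals $1$ or two optimal limits are positive. In case (c), both events have probability zero. ∎

Two refinements describe the middle and lower phases.

**Proposition 5.** *Suppose that (F) fails and that $\sum_re^{-Cx_r^2}=\infty$ for every $C>0$. Then almost surely every optimal share has limit superior $1$ and limit inferior $0$.*

The second hypothesis holds whenever $g(n)=o(\sqrt{n\ln\ln n})$.

**Proposition 6.** *Assume (F), and let $I$ be the population on which the policy fixes. For $j\in\mathcal O$, let $\tau_j(x)=\inf\{k:k(\bar X^j_k-\mu^*)<-x\}$. On the event $\{I\ne j\}$,*
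$$T_j(n)/\tau_j(g(n))\to1\quad\text{in probability.}$$

By Donsker's theorem, $\sigma_j^2\tau_j(x)/x^2$ converges in law to $Z^{-2}$, where $Z$ is standard normal. A losing optimal population thus receives order $g(n)^2$ samples, while a suboptimal one receives order $g(n)$.

Theorem 4 and Propositions 3–6 are proved in Appendix C.

## 4 Comparison between Policies

For familiar choices of $g$, the results of Section 3.3 read as follows.

| $g(n)$ | Optimal shares, almost surely |
|---|---|
| $O(\sqrt n/(\ln n)^{a})$ with $a>1$, for example $\ln n$ | one tends to $1$ |
| at least $\sqrt n/\ln n$, and $o(\sqrt{n\ln\ln n})$ | each swings between $0$ and $1$ forever |
| $b\sqrt{n\ln\ln n}$, for any $b>0$ | the vector has no limit |
| $g(n)/\sqrt{n\ln\ln n}\to\infty$ | each tends to $1/m$ |

The heuristic in [1] compares the inflation term with the largest fluctuations of the reward sums, and this does locate the upper transition. Fixation depends instead on their smallest fluctuations. A neglected population can return to contention when its centered reward sum stays above $-g(n)$ for order $n$ steps. Hirsch's test decides whether this happens infinitely often.

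The $g$-ISM policy never combines convergent shares under ties with a finite value of $c(\pi)$. Under (F), this follows from Corollary 1(c). Under (E), we have $\limsup g(n)/\sqrt{n\ln\ln n}=\infty$. Theorem 4 and Fatou's lemma, on any instance with $m<K$, then give $c(\pi)=\infty$.

The companion policy $\pi_{1/K}$ obtains equal shares at the optimal constant. It needs the bound $\sigma$, however, and it is not designed for slow regret growth on a fixed instance.

## 5 Relaxing Assumptions

The proof of Theorem 4 uses only convergence of the sample means. Like the first-order results of [1], it therefore holds for dependent rewards. Theorem 5 uses independence, but no moment beyond the second. Some condition on the variances is needed there, since optimal populations with constant rewards are sampled equally for every $g$.

Theorem 2 is proved at Gaussian instances, and so applies to any model that contains them. We make no claim about the exact constant for other models, such as the Bernoulli family. If the shares are only required to converge to random limits, our results place the optimal constant between $\sqrt K/8$ and $\sqrt{K-1}$, and we have not determined it.

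## Appendix A. Proof of Theorem 2

We use the following form of the Borel–Cantelli lemma.

**Lemma 1.** *Let $p_r\ge0$ be constants with $\sum p_r=\infty$. Let $G_r$ be events, and put $\eta=\liminf\mathbb P(G_r)$. Then*
$$\mathbb P\Big(\sum_rp_r\mathbf 1_{G_r}=\infty\Big)\ge\eta.$$
*If also $(\mathcal A_r)$ is a filtration, $B_r\in\mathcal A_r$, and $\mathbb P(B_r\mid\mathcal A_{r-1})\ge p_r\mathbf 1_{G_r}$, then $\mathbb P(B_r\text{ i.o.})\ge\eta$.*

**Proof.** Let $D=\{\sum p_r\mathbf 1_{G_r}\le M\}$. Then $\sum p_r\mathbb P(G_r\cap D)\le M$, so $\liminf\mathbb P(G_r\cap D)=0$. Hence $\mathbb P(D)\le1-\eta$, and we let $M\to\infty$. The second claim follows from Lévy's conditional Borel–Cantelli lemma. ∎

**Proof of Theorem 2.** Write $P$ for the law of the history under the given instance, and let $E=\{U_i\le u\}$. Fix $v\in(u,1)$ and $\gamma\in(0,1)$. Put
$$\beta=\gamma\sqrt{\frac{1-v}{v}},\qquad\alpha=\gamma\sqrt{\frac v{1-v}},\qquad n_r=r!,\qquad d_r=\sigma\sqrt{\frac{2\ln r}{n_r}},\qquad\mathcal A_r=\mathcal H_{n_r}.$$

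*Step 1: nearby instances.* Let $Q_r$ be the law when $\mu_i$ is raised by $\beta d_r$ and every other mean is lowered by $\alpha d_r$. For large $r$ this instance lies in $\mathcal G_\sigma$. The log-likelihood ratio of $Q_r$ to $P$ on $\mathcal H_t$ is $\ell_t=M_t+J_t$, where
$$J_t=\frac{\ln r}{n_r}\Big(\beta^2T_i(t)+\alpha^2\big(t-T_i(t)\big)\Big)$$
and $M$ is a $Q_r$-martingale with predictable variation $2J$. The relative entropy on $\mathcal A_{r-1}$ is thus at most $(\alpha^2+\beta^2)(\ln r)/r$. By Pinsker's inequality,
$$\sup_{G\in\mathcal A_{r-1}}|Q_r(G)-P(G)|\to0.\tag{1}$$

*Step 2: events that occur finitely often.* Define
$$G_r=\{P(E\mid\mathcal A_{r-1})>1/2\},\qquad\tau_r=\inf\{t:T_i(t)\ge vn_r\},\qquad B_r=G_r\cap\{\tau_r\le n_r\}.$$
Lévy's zero-one law gives $\mathbf 1_{G_r}\to\mathbf 1_E$, $P$-almost surely. On $E$ we have $T_i(n_r)<vn_r$ for large $r$. Therefore
$$P(B_r\text{ i.o.})=0.\tag{2}$$

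*Step 3: $\liminf_rQ_r(B_r)=0$.* For $r>1/v$ we have $\tau_r>n_{r-1}$. On $B_r$ we have $T_i(\tau_r)\le vn_r+1$ and $\tau_r-T_i(\tau_r)\le(1-v)n_r$. Hence, on $B_r$,
$$J_{\tau_r}\le(\gamma^2+\beta^2/n_r)\ln r.$$
Let $\Lambda_r=\ell_{\tau_r\wedge n_r}-\ell_{n_{r-1}}$. Its martingale part has $Q_r$-variance $O(\ln r)$. Since $\gamma<1$, Chebyshev's inequality gives $Q_r(B_r,\ \Lambda_r>\ln r)\to0$.

Put $Z_r=Q_r(B_r,\ \Lambda_r\le\ln r\mid\mathcal A_{r-1})$. The event $B_r$ is determined by time $\tau_r\wedge n_r$, so a change of measure gives
$$P(B_r\mid\mathcal A_{r-1})=\mathbb E_{Q_r}\big[\mathbf 1_{B_r}e^{-\Lambda_r}\mid\mathcal A_{r-1}\big]\ge Z_r/r.$$

Suppose that $\liminf Q_r(B_r)=2\eta>0$. Then $\liminf\mathbb E_{Q_r}Z_r=2\eta$. As $Z_r\le1$, it follows that $\liminf Q_r(Z_r\ge\eta)\ge\eta$. By (1), the same holds under $P$. Lemma 1, with $p_r=\eta/r$ and the events $\{Z_r\ge\eta\}$, now contradicts (2).

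*Step 4: the regret.* By (1), $Q_r(G_r)\to P(E)$. By Step 3, $Q_r(G_r\setminus B_r)\to P(E)$ along a subsequence. On $G_r\setminus B_r$, more than $(1-v)n_r$ of the first $n_r$ samples come from populations other than $i$. Under $Q_r$, each of these costs at least $(\alpha+\beta)d_r$. Along the subsequence,
$$\rho_\pi(n_r)\ge(\alpha+\beta)(1-v)\,\sigma\sqrt{2n_r\ln r}\,\big(P(E)-o(1)\big).$$
Finally, $(\alpha+\beta)(1-v)=\gamma\sqrt{1/v-1}$ and $\ln\ln n_r\sim\ln r$. Let $\gamma\uparrow1$ and $v\downarrow u$. ∎

## Appendix B. Proofs of Propositions 1 and 2

Here and in Appendix C we use Major's approximation [20]. Let $S$ be a random walk with i.i.d. centered steps of variance $\varsigma^2<\infty$. On a suitable probability space there is a standard Brownian motion $W$ with
$$S(k)=W(v(k))+o(\sqrt k)\ \text{ a.s.},\qquad v(k)\le\varsigma^2k,\qquad v(k)/k\to\varsigma^2.\tag{3}$$
The function $v$ is deterministic and nondecreasing, being a sum of variances of truncated steps. Independent walks may be given independent Brownian motions.

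The next lemma also follows from [7]. We give a short proof using an inflated sample mean.

**Lemma 2.** *Some policy has expected regret at most $C\sqrt n$ for all $n$ and all instances in $\mathcal F_\sigma$, where $C=C(K,\sigma)$.*

**Proof.** By restarting on blocks of doubling length, it suffices to treat a known horizon $h\ge K$. Put $V=1+\sigma^2$ and $b=2\sqrt h$. Clip the rewards to $[-\sqrt h,\sqrt h]$, which changes each mean by at most $V/\sqrt h$. After one sample from each population, use as index the clipped sample mean plus $2b/k$, where $k$ is the population's count.

Let $\hat S_i$ be the centered clipped sums and $\Delta_i'$ the clipped gaps. Let $*$ be a population with $\Delta'_*=0$, and put $\xi=\sup_{k\ge1}(-\hat S_*(k)-2b)^+/k$. The index of $*$ never falls more than $\xi$ below its clipped mean. So if $i$ is chosen at count $k\ge1$, then $k\Delta_i'\le\hat S_i(k)+2b+k\xi$. Apply this at the last choice of each $i$ and sum:
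$$\tilde R(h)\le K+2V\sqrt h+\sum_i\max_{k\le h}|\hat S_i(k)|+2Kb+h\xi.$$
Each maximum has mean at most $2\sqrt{Vh}$, by Doob's inequality.

The steps of $\hat S_*$ are bounded by $b$ and have variance at most $V$. Hence $\ln\mathbb Ee^{-\lambda\hat S_*(1)}\le\lambda y(\lambda)$ for $\lambda>0$, where $y(\lambda)=V\lambda e^{\lambda b}/2$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\xi>y(\lambda))\le e^{-2\lambda b}$. Therefore
$$\mathbb E\xi\le\int_0^\infty e^{-2\lambda b}y'(\lambda)\,d\lambda=V/b,$$
and $\mathbb E\tilde R(h)=O(\sqrt h)$. ∎

Now consider $\pi_u$. Define $M_s$ as $Y_s$ with every reward centered at its own mean, so that $M$ is a martingale. Let $D_s$ be the pseudo-regret of the companion samples in the first $s$ rounds. There are $\lfloor\Theta_s\rfloor$ such samples, so
$$Y_s=M_s+D_s-\sum_{l\le s}\theta_l\Delta_{I_l}+\mu^*\big(\Theta_s-\lfloor\Theta_s\rfloor\big).\tag{4}$$
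The squared weights of the rewards in $M_s$ sum to
$$V_s=\sum_{l\le s}(\theta_l^2+q_l)\le\sum_{l\le s}\theta_l(1+\theta_l)\le\theta(s+\Theta_s)\le\theta t_s.\tag{5}$$
The last step uses $t_s\ge s+\lfloor\Theta_s\rfloor+K$.

**Proof of Proposition 1.** At most $n$ rounds begin by time $n$. The forced samples therefore cost at most $K\sqrt n$. The leader samples form a run of $\pi^0$, so $\mathbb E\sum_{l\le n}\Delta_{I_l}\le C\sqrt n$.

Let $s$ be the last round with $t_{s-1}<n$ and $\theta_s>0$. If there is none, no companion is sampled by time $n$. Otherwise $Y_{s-1}\le\psi(n)$. By (4) and $\mu^*>0$, the companions sampled by time $n$ cost at most
$$D_{s-1}+K\le\psi(n)+\max_{l\le n}|M_l|+\theta\sum_{l\le n}\Delta_{I_l}+K.$$
By (5) and Doob's inequality, $\mathbb E\max_{l\le n}|M_l|\le2\sigma\sqrt{\theta(1+\theta)n}$. Add the three costs and use $\theta\le K-1$. ∎

**Proof of Proposition 2.** We first show that, almost surely,
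$$M_s\le\sigma\sqrt{2\theta t_sL(t_s)}+O(\sqrt{t_s}).\tag{6}$$

The weight of a reward in $M$ takes finitely many values and is known before the reward is drawn. Without changing the law of the process, we may use a separate independent reward sequence for each pair $p$ of a population and a weight $w_p$. Then $M_s=\sum_pw_pS_p(N_p(s))$, where the $S_p$ are independent centered walks, $N_p(s)\le t_s$, and $\sum_pw_p^2N_p(s)=V_s$.

By (3), (5) and Brownian scaling,
$$M_s\le\Gamma(\sigma^2\theta t_s)+o(\sqrt{t_s}),\qquad\Gamma(x)=\max\Big\{\sum_pW_p(y_p):y_p\ge0,\ \sum_py_p\le x\Big\},$$
where the $W_p$ are independent standard Brownian motions. The variable $\Gamma(x)$ is the supremum of a centered Gaussian process with variances at most $x$, and $\mathbb E\Gamma(x)\le C\sqrt x$. The Borell–TIS inequality gives
$$\mathbb P\big(\Gamma(x)>(C+y)\sqrt x\big)\le e^{-y^2/2}.$$

Take $x=h_r=\exp(r/\ln r)$ and $y=\sqrt{2\ln r}+1$. These probabilities are summable in $r$. Moreover $h_{r+1}/h_r=1+O(1/\ln r)$, and $L(h_r)=\ln r-\ln\ln r$ for large $r$. Since $\Gamma$ is nondecreasing, the Borel–Cantelli lemma yields $\Gamma(x)\le\sqrt{2xL(x)}+O(\sqrt x)$ almost surely. This proves (6).

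The law of the iterated logarithm for the forced samples shows that $A=\mathcal O$ eventually. Thus $D_s$ is bounded, and (4) gives $Y_s\le M_s+O(1)$. By (6), $Y_s\le\psi(t_s)$ for all large $s$.

Hence $\theta_s=\min(\theta,m-1)$ eventually, and
$$t_s/s\to1+\min(\theta,m-1)=\min(1/u,m).$$
Apart from forced samples, no population is sampled twice in a round. So $T_i(t_s)\le s+\sqrt s$. Rounds have bounded length, and the proposition follows. ∎

## Appendix C. Proofs of Theorem 4 and Propositions 3–6

Subtract $\mu^*$ from all rewards, which does not affect the comparison of indices. Let $S_i(k)$ be the sum of the first $k$ rewards of $i$. Then $S_i$ is centered for $i\in\mathcal O$, and
$$z_i(t)=\frac{S_i(T_i(t))+g(t)}{T_i(t)}.$$
We say that $i$ is *chosen at $t$* if it supplies sample $t+1$. Concavity gives $g(at)\ge ag(t)$ for $0\le a\le1$.

### C.1 Proof of Theorem 4

Suppose that some $T_j$ stays bounded. Then $z_j(t)/g(t)$ has a positive limit, while $z_i(t)=o(g(t))$ for every $i$ with $T_i\to\infty$. No such $i$ could be chosen at large times, which is impossible. So all counts diverge, and
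$$z_i(t)=-\Delta_i+g(t)/T_i(t)+o(1).$$

In particular, the largest index is at least $-o(1)$. If $i\notin\mathcal O$ is chosen at $t$, then $g(t)/T_i(t)\ge\Delta_i-o(1)$. Applying this at the last such $t<n$ gives $\limsup T_i(n)/g(n)\le1/\Delta_i$.

Now fix $\epsilon\in(0,1)$. At most $\epsilon n/2+K$ choices are ever made of a population whose count is below $\epsilon n/(2K)$. So for large $n$ there is a $t\in[(1-\epsilon)n,n)$ at which the chosen population has count at least $\epsilon n/(2K)$. Its index is at most $o(1)$, and hence $z_i(t)\le o(1)$. For $i\notin\mathcal O$ this gives
$$T_i(n)\ge T_i(t)\ge\frac{g(t)}{\Delta_i+o(1)}\ge\frac{(1-\epsilon)g(n)}{\Delta_i+o(1)}.$$
Let $\epsilon\downarrow0$. ∎

### C.2 Random Walk Estimates

In this subsection, walks have i.i.d. centered steps of positive finite variance. Doob's inequality on $[0,N]$ and on the blocks $[2^jN,2^{j+1}N]$ gives
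$$\mathbb E\sup_{k\ge0}\frac{|S(k)|}{N+k}\le\frac C{\sqrt N},\qquad\mathbb E\sup_{k\ge N}\frac{|S(k)|}k\le\frac {2C}{\sqrt N}\qquad(N\ge1).\tag{7}$$

**Lemma 3.** *There is a constant $C$, depending only on the step law, such that for $x,\lambda\ge0$ and $n\ge1$,*
$$p_n:=\mathbb P\big(S(k)+\lambda k\ge-x\text{ for all }k\le n\big)\le C(1+x)(\lambda+n^{-1/2}).$$

**Proof.** Let $Y_k=S(k)+\lambda k$ and $Y_k^*=\max_{0\le l\le k}Y_l$. Reversing the first $k$ steps shows that $\mathbb P(Y_k^*-Y_k\le x)=p_k\ge p_n$ for $k\le n$.

By the central limit theorem there is an integer $b\le C(1+x)^2$ with $\mathbb P(S(b)\ge2x+1)\ge1/4$. Hence $\mathbb E(Y^*_{k+b}-Y^*_k)\ge p_n(1+x)/4$ for $k\le n$. Summing over consecutive blocks of length $b$ gives
$$\lfloor n/b\rfloor\,p_n(1+x)/4\le\mathbb EY_n^*\le\lambda n+C\sqrt n.$$
This proves the claim for $n\ge b$. For $n<b$, the claimed bound exceeds $1$ once $C$ is large enough. ∎

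The next lemma is the divergent half of Hirsch's test, in the generality we need.

**Lemma 4.** *If (F) fails, then for every $\epsilon>0$ the set*
$$\mathcal R(S,\epsilon)=\Big\{r:\min_{k\le2^r}S(k)>-\epsilon g(2^r)\Big\}$$
*is almost surely infinite.*

**Proof.** Let $\nu_l$ be the strict descending ladder epochs. By [21, Sections XII.7 and XVIII.5], the ladder heights have finite mean, and $\mathbb P(\nu_1>n)\sim an^{-1/2}$ for some $a>0$. Since (F) fails,
$$\mathbb Eg(\nu_1)\ge\sum_rg(2^r)\,\mathbb P(2^r<\nu_1\le2^{r+1})=\infty.$$
The differences $\nu_l-\nu_{l-1}$ are i.i.d. The second Borel–Cantelli lemma therefore gives $\limsup_lg(\nu_l-\nu_{l-1})/l=\infty$, and so $\limsup_lg(\nu_l)/l=\infty$. Meanwhile $-\min_{k\le\nu_l}S(k)=O(l)$ by the strong law. Choose $r$ with $2^r\le\nu_l<2^{r+1}$, and use $g(2^r)\ge g(\nu_l)/2$. ∎

**Lemma 5.** *Let $S_1,\dots,S_d$ be independent walks, let $e_1,\dots,e_d\in\{\pm1\}$, and let $\eta\in(0,1)$. There is a constant $C$ with the following property. If $\mathcal R\subset\mathbb N$ and $y_r\ge0$ are deterministic and $\sum_{r\in\mathcal R}e^{-Cy_r^2}=\infty$, then almost surely, for infinitely many $r\in\mathcal R$,*
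$$e_jS_j(k)>y_r2^{r/2}\quad\text{for all }j\text{ and all }k\in[\eta2^r,2^{r+1}].$$

**Proof.** Use (3). Choose $0<a<b$ so that $v_j(k)\in[a2^r,b2^r]$ for all these $j$ and $k$ when $r$ is large. Let
$$B_r=\{e_jW_j(s)\ge(y_r+1)2^{r/2}\text{ for all }j\text{ and all }s\in[a2^r,b2^r]\},$$
$$G_r=\{e_jW_j(a2^{r-1})\ge0\text{ for all }j\}.$$
Then $\mathbb P(G_r)=2^{-d}$. On $G_r$, the conditional probability of $B_r$ given the paths up to time $a2^{r-1}$ is at least
$$\Big[\mathbb P\big(W(a/2)\ge y_r+2\big)\,\mathbb P\big(\min_{[0,b-a]}W\ge-1\big)\Big]^d\ge C^{-1}e^{-Cy_r^2},$$
where $C$ depends only on $a$, $b$ and $d$.

Choose $q$ with $a2^{q-1}\ge b$. Restrict $\mathcal R$ to a residue class modulo $q$ on which the series still diverges. Each $B_r$ is then determined by the conditioning time of the next. Lemma 1 shows that infinitely many $B_r$ occur with positive probability.

By (3), the event in the statement has positive probability. It is invariant under finite permutations of the i.i.d. vector of steps. By the Hewitt–Savage law it has probability one. ∎

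### C.3 Proof of Proposition 3

**Suppose that (F) fails.** Fix distinct $i,j\in\mathcal O$. Condition on $S_j$, and apply Lemma 5 to $S_i$ with $y_r=0$ and $\mathcal R=\mathcal R(S_j,1/2)$. This set is infinite by Lemma 4. Almost surely, for infinitely many $n=2^r$,
$$S_j(k)>-g(n)/2\ \text{ for }k\le n,\qquad S_i(k)<0\ \text{ for }n/2\le k\le2n.$$
Suppose that the share of $i$ tends to $1$. For large such $n$ and all $t\in[n,2n)$,
$$z_j(t)>\frac{g(t)}{2T_j(t)}>\frac{g(t)}{T_i(t)}>z_i(t).$$
Then $T_i(2n)=T_i(n)$, a contradiction. Theorem 4 excludes fixation outside $\mathcal O$. So fixation has probability zero.

**Suppose that (F) holds.** We construct a sequence of barriers for each competitor. We show that competitors caught behind the first barrier never escape, and that they are caught with probability one.

*Step 1: barriers.* For distinct $i,j\in\mathcal O$, put
$$\lambda_r^i=\sup_{k\ge2^r/(2K)}\frac{-S_i(k)}k,\qquad\kappa_r^{ij}=\inf\{k:S_j(k)+\lambda_r^ik<-g(2^{r+1})\}.$$
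The variables $\lambda^i_r$ are nonnegative, nonincreasing in $r$, and independent of $S_j$. By Lemma 3 and (7), for each $\delta>0$ and all large $r$,
$$\mathbb P(\kappa_r^{ij}>\delta2^r)\le C_\delta\big(1+g(2^{r+1})\big)2^{-r/2}.$$
This is summable by (F). Thus $\kappa_r^{ij}=o(2^r)$ almost surely.

Let $\epsilon=1/(4K)$. Let $H_R$ be the event that, for all $r\ge R$, every $\kappa_r^{ij}$ is at most $\epsilon2^r$ and $\sum_{j\notin\mathcal O}T_j(2^r)\le\epsilon2^r$. Using Theorem 4, we have $\mathbb P(H_R)\to1$.

Call $k\ge1$ a *$\lambda$-record* of $S_j$ if $S_j(k)+\lambda k<S_j(l)+\lambda l$ for all $0\le l<k$. A record remains a record when $\lambda$ decreases. When finite, $\kappa_r^{ij}$ is a $\lambda_r^i$-record.

*Step 2: the trap.* Put $N=2^R$. Let $I$ be the most sampled optimal population at time $N$, with ties broken by label. Let $E_R$ be the event that $T_I(N)\ge N/K$ and that each $S_j$, $j\in\mathcal O\setminus\{I\}$, has a $\lambda_R^I$-record
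$$k_j\in[T_j(N),\,T_j(N)+\epsilon N].$$
We claim that fixation occurs almost surely on $E_R\cap H_R$.

For $r\ge R$, let $b_r^j=\max(k_j,\kappa_R^{Ij},\dots,\kappa_r^{Ij})$. This is a $\lambda_r^I$-record, and it is at least $\kappa_r^{Ij}$. Therefore
$$S_j(b_r^j)+g(2^{r+1})<-\lambda_r^Ib_r^j.\tag{8}$$
We show by induction that, for all $r\ge R$,
$$T_I(2^r)\ge2^r/(2K),\qquad T_j(2^r)\le b_r^j\quad(j\in\mathcal O\setminus\{I\}).\tag{9}$$

This holds for $r=R$. Assume it for $r$, and let $t\in[2^r,2^{r+1})$. Then $z_I(t)>-\lambda_r^I$. If $T_j(t)=b_r^j$, then (8) gives $z_j(t)<-\lambda_r^I$, so $j$ is not chosen. Hence $T_j(2^{r+1})\le b_r^j\le b_{r+1}^j$. Since $b_r^j\le T_j(N)+\epsilon2^r$, we also have
$$T_I(2^{r+1})\ge2^{r+1}-N-K\epsilon2^r-\epsilon2^{r+1}\ge2^{r-1}\ge2^{r+1}/(2K).$$
This proves (9). By Step 1, $b_r^j=o(2^r)$, and the claim follows.

*Step 3: entering the trap.* For $a>0$, define the $\mathcal H_N$-measurable event
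$$G_R=\{T_I(N)\ge N/K\}\cap\{|S_i(k)|\le a\sqrt N\text{ for all }i\in\mathcal O,\ k\le T_i(N)\}.$$
By Theorem 4, the most sampled population is eventually optimal. With Kolmogorov's inequality, this gives
$$\liminf_R\mathbb P(G_R)\ge1-\sum_{i\in\mathcal O}\sigma_i^2/a^2.$$

Given $\mathcal H_N$, the walks $\tilde S_i(l)=S_i(T_i(N)+l)-S_i(T_i(N))$ are independent and have their original laws. On $G_R$,
$$\lambda_R^I\le\frac{2Ka}{\sqrt N}+\sup_l\frac{|\tilde S_I(l)|}{N/K+l}.$$
By (7), there is a constant $a'$ such that $\lambda_R^I\le a'/\sqrt N$ with conditional probability at least $1/2$. Independently of this and of each other, the events
$$\tilde S_j(\lfloor\epsilon N\rfloor)<-2(a+a')\sqrt N,\qquad j\in\mathcal O\setminus\{I\},$$
have conditional probabilities bounded away from zero for large $N$, by the central limit theorem.

Suppose that all these events occur. Then $S_j(k)+\lambda_R^Ik$ is at least $-a\sqrt N$ for $k\le T_j(N)$. It is below $-a\sqrt N$ at $k=T_j(N)+\lfloor\epsilon N\rfloor\le2N$. Its first passage below that level is the record required in $E_R$. So there is a $p=p(a)>0$ with $\mathbb P(E_R\mid\mathcal H_N)\ge p\mathbf 1_{G_R}$ for all large $R$.

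*Step 4: conclusion.* Let $\Phi$ be the event of fixation. Steps 2 and 3 give
$$\mathbb P(\Phi\mid\mathcal H_N)\ge p\mathbf 1_{G_R}-\mathbb P(H_R^c\mid\mathcal H_N).$$
As $R\to\infty$, the left side tends to $\mathbf 1_\Phi$ in $L^1$, and the last term tends to $0$ in $L^1$. Integrating over $\Phi^c$ yields $\mathbb P(G_R\cap\Phi^c)\to0$. Thus $\mathbb P(\Phi^c)\le\sum_{i\in\mathcal O}\sigma_i^2/a^2$. Let $a\to\infty$. ∎

### C.4 Proof of Proposition 4

**Suppose that (E) holds.** Then $x_r\to\infty$. For $i\in\mathcal O$ and $\epsilon>0$, the bounds
$$\mathbb P\Big(\max_{s\le\sigma_i^22^r}|W_i(s)|>\epsilon g(2^r)\Big)\le2\exp\Big(-\frac{\epsilon^2x_r^2}{2\sigma_i^2}\Big)$$
are summable. By (3) and $g(2t)\le2g(t)$, it follows that $\max_{k\le t}|S_i(k)|=o(g(t))$ almost surely. Hence
$$z_i(t)=(1+o(1))\,g(t)/T_i(t)\qquad(i\in\mathcal O).$$
Compare indices at the last time before $n$ at which $i$ is chosen. This gives $T_i(n)-1\le(1+o(1))T_j(n)$ for all $i,j\in\mathcal O$. With Theorem 4, every optimal share tends to $1/m$.

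**Suppose that (E) fails.** Fix distinct $i,j\in\mathcal O$ and a rational $\eta\in(0,1)$. For small enough $\delta>0$, Lemma 5 applies with $y_r=\delta x_r$ and $\mathcal R=\mathbb N$. Almost surely, for infinitely many $n=2^r$,
$$S_i(k)>\delta g(n)\quad\text{and}\quad S_j(k)<0\qquad\text{for }\eta n\le k\le2n.$$
Suppose that the shares of $i$ and $j$ have limits $w_i$ and $w_j$ with $\eta<w_i\le w_j$. For large such $n$ and all $t\in[n,2n)$,
$$z_i(t)>\frac{(1+\delta/2)g(t)}{T_i(t)}>\frac{g(t)}{T_j(t)}>z_j(t).$$
Then $T_j(2n)=T_j(n)$, which contradicts $w_j>0$. There are only countably many triples $(i,j,\eta)$, so the proof is complete. ∎

### C.5 Proof of Proposition 5

Fix $j\in\mathcal O$ and $\epsilon\in(0,1)$, and let $\mathcal R=\mathcal R(S_j,\epsilon)$. We first show that, for every $C>0$,
$$\sum_{r\in\mathcal R}e^{-Cx_r^2}=\infty\quad\text{a.s.}\tag{10}$$

If $x_r\to0$, this follows from Lemma 4. Otherwise there is an $a>0$ with $\sum_{r:x_r\ge a}e^{-Cx_r^2}=\infty$. When $x_r\to\infty$, this is the hypothesis. When $x_r$ tends to neither $0$ nor $\infty$, it visits some compact subset of $(0,\infty)$ infinitely often, because $x_{r+1}/x_r\in[2^{-1/2},2^{1/2}]$.

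By Donsker's theorem, $\liminf\mathbb P(r\in\mathcal R)>0$ along $\{r:x_r\ge a\}$. By Lemma 1, the series in (10) diverges with positive probability. A finite permutation of the steps changes $\mathcal R$ in only finitely many places, since $g$ is unbounded. The Hewitt–Savage law now gives (10).

Condition on $S_j$, and apply Lemma 5 to the other optimal walks, with $y_r=x_r$ and $\eta=\epsilon$. Almost surely, for infinitely many $n=2^r$,
$$\min_{k\le n}S_j(k)>-\epsilon g(n),\qquad S_i(\lceil\epsilon n\rceil)<-g(n)\quad(i\in\mathcal O\setminus\{j\}).$$
For large such $n$, we have $z_j(t)>0$ throughout $[\epsilon n,n]$, because $g(t)\ge\epsilon g(n)$ there. If another optimal population has count $\lceil\epsilon n\rceil$ at a time $t\le n$, then $t\ge\epsilon n$ and its index is negative. It is therefore not chosen.

So $T_i(n)\le\lceil\epsilon n\rceil$ for all $i\in\mathcal O\setminus\{j\}$. With Theorem 4, this gives $U_j\ge1-K\epsilon$. As $j$ and $\epsilon$ were arbitrary, every optimal peak share equals $1$. Since $m\ge2$, every optimal share also has limit inferior $0$. ∎

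### C.6 Proof of Proposition 6

Write $g=g(n)$, which is $o(\sqrt n)$ by (F). Fix $\delta\in(0,1)$, and put $k_\pm=\tau_j((1\pm\delta)g)$. By Donsker's theorem, $(k_-,k_+)/g^2$ converges in law to a pair of Brownian passage times. These are positive and finite, and their ratio tends to $1$ in probability as $\delta\downarrow0$. It suffices to prove, for each $i\in\mathcal O\setminus\{j\}$, that
$$\mathbb P\big(I=i,\ T_j(n)\notin[k_-,k_+]\big)\to0.$$

On $\{I=i\}$ and for large $n$, population $i$ is chosen at some $t\in[(1-\delta/2)n,n)$ with $T_i(t)\ge n/4$. By (7),
$$z_j(t)\le z_i(t)\le\sup_{k\ge n/4}|S_i(k)|/k+4g/n=o_{\mathbb P}(1/g).$$
If $T_j(n)<k_-$, then $z_j(t)\ge\delta g/(2k_-)$. Since $k_-/g^2$ is tight, $\mathbb P(I=i,\ T_j(n)<k_-)\to0$.

If $T_j(n)>k_+$, then $j$ was chosen at some $t<n$ with $T_j(t)=k_+$. At that time $z_i(t)\le z_j(t)<-\delta g/k_+$. Fix $D>0$. On $\{I=i\}$ we have $T_i/T_j\to\infty$. Also $t\ge k_+\to\infty$, and $g^2/k_+$ is tight. Hence $T_i(t)\ge Dg^2$, outside an event whose probability tends to $0$. In that case
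$$g\sup_{k\ge Dg^2}|S_i(k)|/k>\delta g^2/k_+.$$
By (7), the left side has mean at most $C/\sqrt D$. Since $k_+/g^2$ is tight, letting $n\to\infty$ and then $D\to\infty$ gives $\mathbb P(I=i,\ T_j(n)>k_+)\to0$. ∎
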